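# A Square-Root Law for the Separation Principle in Multi-Channel Spectrum Access over Independent Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhao, and Swami proved that a secondary user who senses one channel per slot can design its spectrum sensor and access strategy separately from its sensing strategy, at no cost in throughput. They also observed that this separation principle fails when several channels are sensed at once. We determine the order of the worst-case loss.

Suppose that the channels are independent two-state Markov chains started in stationarity, and that the Neyman–Pearson detector meeting the collision constraint has false alarm probability at most $\epsilon$ on each channel. We show that the separated design achieves a fraction $1-C\sqrt\epsilon$ of the optimal throughput under perfect sensing, and hence of the throughput of any joint design. The constant $C$ is large but absolute. It does not depend on the numbers of channels and sensed channels, the bandwidths, the transition probabilities, or the horizon. The order $\sqrt\epsilon$ is tight, even against a joint design that senses two of many identical channels and uses only acknowledgements.

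The proof gives a second separation. For $\epsilon\le1/25$, any sensing policy designed for error-free sensing of slightly faster channels can be run through a simple emulator, and it keeps a fraction $(1-\epsilon)(1-2\sqrt\epsilon)$ of its throughput. For correlated channels, the separated design can lose an unbounded factor at every $\epsilon\in(0,1)$.

**Index Terms.** Opportunistic spectrum access, separation principle, partially observable Markov decision process, restless bandit.

## I. Introduction

In opportunistic spectrum access (OSA), a secondary user looks for idle licensed channels and must keep its probability of colliding with primary users below a level $\zeta$. Three components have to be designed: a spectrum sensor, an access strategy, and a sensing strategy that selects $L$ of the $N$ channels in each slot.

For $L=1$, Chen, Zhao, and Swami [1] showed that the design separates. The sensor should be the Neyman–Pearson (NP) detector with miss probability $\zeta$, and the user should transmit exactly when this detector reports an idle channel. Channel selection is then an unconstrained partially observable Markov decision process (POMDP). Following [1], we call this the *SP design*.

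For $L>1$, they noted that the SP design can be suboptimal even on independent channels, and they gave no bound on the loss. A second difficulty is present for every $L$: the remaining POMDP has noisy observations, and it is much less well understood than its error-free counterpart. This paper addresses both issues.

### A. Design Tradeoffs

We first describe informally where throughput is lost.

*A Missing Acknowledgement: Leaving vs. Staying.* Consider a channel whose idle periods last about $\tau$ slots and take about as long to find. When an acknowledgement (ACK) fails to arrive, either the primary user has returned or the sensor has raised a false alarm. Leaving at once abandons a fraction of about $\epsilon\tau$ of the idle periods. Staying to check wastes about one slot in $\tau$. When $\tau\approx1/\sqrt\epsilon$, both choices cost about $\sqrt\epsilon$. This is far more than the fraction $\epsilon$ of opportunities that false alarms overlook directly.

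*Access Decisions: Independent vs. Coupled.* A joint design can make its false alarms occur together on all sensed channels. An ACK on one channel then shows that the silence on another is real. This removes part of the ambiguity without changing the operating point of any detector.

### B. Main Results

*Independent Channels.* Let the channels be independent, stationary two-state Markov chains with arbitrary bandwidths and transition probabilities. Theorem 1 shows that the SP design loses at most a fraction $C\sqrt\epsilon$ against perfect sensing, where $C$ is an absolute constant. This bounds what can be gained from joint detection, coupled access, memory of past measurements, and a control channel, all taken together.

Theorem 4 shows that coupled access alone can gain $\sqrt\epsilon/4-O(\epsilon)$. The worst-case price of separation is therefore $\Theta(\sqrt\epsilon)$ as $\epsilon\to0$. Over the whole range $0<\epsilon<1$, the worst-case relative gain of perfect sensing over the SP design is $\Theta(\sqrt\epsilon/(1-\epsilon)^2)$.

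*Removing Sensing Errors from Channel Selection.* The upper bound rests on two results about the same model. Theorem 2 gives an emulator that turns noisy ACKs into outputs distributed exactly as error-free observations of slightly faster channels, provided $\epsilon\le1/25$. Theorem 3 shows that this speed-up, by a factor $1+\delta$, costs at most a fraction $O(\delta)$ of the optimal throughput. Optimality and approximation guarantees for perfect sensing therefore carry over to imperfect sensing, up to a factor $1-C\sqrt\epsilon$.

*Correlated Channels.* Independence cannot be dropped. With correlated channels and $L=2$, the SP design can earn an arbitrarily small fraction of the optimum at any fixed $\epsilon$ (Proposition 2).

### C. Related Work

The closest work is [1]. It proves exact separation for $L=1$, and for $L>1$ within the class of designs that treat the channels independently.

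Much is known about perfect sensing. Myopic sensing is optimal for identical, positively correlated channels [2], [3]. Whittle's index has a closed form [4]. For nonidentical, positively correlated channels and $L=1$, the long-run average throughput can be approximated within a factor arbitrarily close to 2 [5].

With sensing errors, structural results have been proved separately and under extra conditions. The round-robin structure in [6], [7] is for identical channels, and it needs $\epsilon$ to lie below a threshold that vanishes as the channels slow down. Further sufficient conditions for myopic optimality and for indexability appear in [8], [9]. These papers mainly compare policies within the noisy model, whereas we compare the noisy model with the error-free one.

Unnikrishnan and Veeravalli [10] found in simulations that sharing measurements over a control channel improves on ACK-based tracking. Theorem 1 limits the size of such improvements. The sensitivity of general POMDPs to their observation kernels is studied in [11], [12]. We know of no earlier bound on the relative loss in OSA that vanishes with $\epsilon$ uniformly in the channel parameters, the system size, and the horizon.

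Our proofs use several known ideas. One case of the emulator combines Blackwell's garbling [13] and the splitting of beliefs [14] with an intertwining of Markov chains in the sense of Rogers and Pitman [15]. Lemma 3 scales down a fractional solution to avoid contention, a standard device in approximation algorithms, including those for restless bandits [16].

### D. Organization

Section II gives the model, and Section III defines the designs being compared. Section IV presents the square-root law and the emulator. Section V shows the limits of separation, and Section VI concludes. The main proofs are in the appendices.

## II. Network Model

There are $N$ channels with bandwidths $B_n>0$, used over slots $t=1,\dots,T$. The occupancy $S_n(t)\in\{0\text{ (busy)},1\text{ (idle)}\}$ is a Markov chain. It moves from busy to idle with probability $\alpha_n\in(0,1)$ and stays idle with probability $\beta_n\in(0,1)$. Put
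$$\rho_n=\beta_n-\alpha_n,\qquad p_n=\frac{\alpha_n}{1-\rho_n}.$$
A channel that is idle with probability $\omega$ is idle $k$ slots later with probability
$$p_n+\rho_n^k(\omega-p_n).\tag{1}$$
Except in Section V-B, **the channels are independent and start in stationarity**, so $\Pr\{S_n(1)=1\}=p_n$.

In slot $t$ the user senses a set $\mathcal A(t)$ of at most $L$ channels. Each sensed channel yields a measurement whose law depends only on that channel and its current state. The measurements are conditionally independent given the states.

The user then makes an access decision $\Phi_n(t)\in\{0,1\}$ for each $n\in\mathcal A(t)$. Transmitter and receiver both observe the ACK $K_n(t)=S_n(t)\Phi_n(t)$. The throughput is
$$\mathbb E\sum_{t=1}^T\sum_{n\in\mathcal A(t)}B_nK_n(t).$$
As in [1], the collision constraint applies to every sensed channel in every slot:
$$\Pr\{\Phi_n(t)=1\mid S_n(t)=0,\ \text{past selections and ACKs}\}\le\zeta.\tag{2}$$

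Let $\epsilon_n$ be the false alarm probability of the NP detector for channel $n$ with miss probability $\zeta$. Throughout, $\epsilon\in(0,1)$ is an upper bound on all the $\epsilon_n$, and $q=1-\epsilon$.

**Remarks:**

1. The correlations $\rho_n$ may have either sign and may be arbitrarily close to $\pm1$.
2. Requiring exactly $L$ sensed channels changes nothing, since extra observations can be ignored.

## III. Problem Formulation

*Joint Design.* As in [1, Sec. V-A], the sensed set is chosen from the common history of selections and ACKs. The access decisions may be any randomized function of this history and all current measurements, subject to (2). Let $V^*$ be the optimal throughput.

*SP Design.* Each sensed channel uses its own NP detector, and the user trusts the result. An idle sensed channel thus yields an ACK with probability $1-\epsilon_n$, independently across channels and slots. Let $V_{\rm SP}$ be the throughput under the best sensing policy. Sensing policies may use random numbers shared by transmitter and receiver. This does not raise $V_{\rm SP}$, because the best realization can be fixed in advance.

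*Perfect Sensing.* The user sees $S_n(t)$ and earns $B_nS_n(t)$ for each $n\in\mathcal A(t)$. Let $V^\circ$ be the optimal throughput.

**Proposition 1.** $V_{\rm SP}\le V^*\le V^\circ$.

*Proof.* The SP design satisfies (2). A user with perfect sensing can simulate the measurements and decisions of any joint design, and it earns $B_nS_n(t)\ge B_nK_n(t)$ on each sensed channel. ∎

The same argument bounds by $V^\circ$ any design that accesses only sensed channels, even if it stores past measurements or has a free control channel.

## IV. Separation Principle for Independent Channels

### A. The Square-Root Law

**Theorem 1 (Approximate Separation with Multi-Channel Sensing).** *There is an absolute constant $C$ such that, for independent stationary channels and all $N$, $L$, $T$, $\{B_n,\alpha_n,\beta_n\}$,*
$$V_{\rm SP}\ \ge\ \max\Big\{1-C\sqrt\epsilon,\ \frac{(1-\epsilon)^2}{550}\Big\}\,V^\circ .$$
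*In particular, the same bound holds with $V^*$ in place of $V^\circ$.*

*Proof.* The first bound combines Theorems 2 and 3 below. See Appendix D. ∎

The difficulty lies in the uniformity. One false alarm can make the user abandon an idle period of any length, so adding up the effects of single errors gives a bound that grows with the channel memory. Rechecking a doubtful channel takes a slot from some other channel, which may have a very different bandwidth and time scale. The emulator below uses no extra slots.

### B. Emulating Perfect Sensing

Call channel $n$ *sparse* if $p_n<1/4$ and $\rho_n>0$, and *regular* otherwise. The *$\delta$-accelerated model* replaces $\rho_n$ by $\rho_n^{1+\delta}$ on each sparse channel. It keeps all $p_n$, all $B_n$, and the regular channels unchanged.

**Theorem 2 (Emulation).** *Let $\epsilon\le1/25$ and $\delta=\sqrt\epsilon$. For each channel there is a causal randomized rule that maps its ACKs under the SP design to binary outputs, with the following property. Let $\pi$ be any perfect-sensing policy, with throughput $\tilde J(\pi)$ in the $\delta$-accelerated model. If $\pi$ selects the channels and receives these outputs as its observations, then:*

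1. *the selections and outputs have exactly the law that they have under perfect sensing of the accelerated model;*
2. *the actual throughput is at least $(1-\epsilon)(1-2\sqrt\epsilon)\,\tilde J(\pi)$.*

*Proof.* The rule keeps the true idle probability of each channel above $1-2\sqrt\epsilon$ times the belief held by $\pi$. See Appendix A. ∎

The emulator sometimes reports "idle" after a missing ACK. This protects long idle periods from false alarms, but it leaves a small probability that a busy channel is being reported as idle. On a sparse channel, the accelerated model calls for slightly more "busy" reports after an "idle" report, and these keep that probability from building up.

The rule does not depend on $\pi$ or on the other channels. It stores three numbers per channel: the last sensing time, the last output, and one probability.

### C. Sensitivity to Channel Speed

Let $\tilde V^\circ$ be the optimal perfect-sensing throughput of the $\delta$-accelerated model. For a sparse channel, define its memory
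$$\tau_n=\min\{T,\lfloor1/(1-\rho_n)\rfloor\}.$$
Let $\tau_{\max}$ be the largest of these, with $\tau_{\max}=1$ if no channel is sparse.

**Theorem 3.** *For independent stationary channels and $0<\delta\le1$,*
$$\tilde V^\circ\ge(1-C_0\delta)V^\circ,\qquad C_0=\min\{4.8\times10^5,\ 5+\ln\tau_{\max}\}.$$

*Proof.* We run an optimal policy for the original model on the accelerated one. When an idle period ends too early, its remaining slots are spent on substitute channels of nearly the same bandwidth. See Appendices B and C. ∎

Theorem 1 holds with $C$ replaced by $C_0+3$, and hence with $C=5\times10^5$. We have not optimized this constant, and the logarithmic expression is far smaller for realistic channels. If no channel is sparse and $\epsilon\le1/25$, Theorem 2 alone gives $V_{\rm SP}\ge(1-\epsilon)(1-2\sqrt\epsilon)V^\circ$.

### D. The Resulting Design

Theorems 2 and 3 give the following procedure directly.

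**Corollary 1.** *Let the channels be independent and stationary, and let $\epsilon\le1/25$.*

- *Step 1: Use the NP detector with miss probability $\zeta$ on each sensed channel, and trust it.*
- *Step 2: Choose a perfect-sensing policy $\pi$ for the $\sqrt\epsilon$-accelerated model.*
- *Step 3: Connect the two through the emulator.*

*This design satisfies (2). If $\tilde J(\pi)\ge\gamma\tilde V^\circ$, its throughput is at least $\gamma(1-C\sqrt\epsilon)V^\circ$.*

For example, identical, positively correlated channels remain so after acceleration. For such channels, sensing the $L$ channels most likely to be idle is optimal under perfect sensing [2], [3]. The emulated myopic policy is therefore within a factor $1-C\sqrt\epsilon$ of the best joint design, for all $N$, $L$, and $T$. Since the bounds hold at every horizon, they also transfer long-run average guarantees such as that of [5].

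## V. Limits of Separation

### A. Independent Channels

**Theorem 4.**

*(a) Fix $\zeta\in(0,1)$. For every sufficiently small $\epsilon$ there is an instance with $L=2$, and with independent stationary channels that have identical statistics, bandwidths, and sensors, such that $\epsilon_n=\epsilon$ and*
$$V^*\ge\big(1+\tfrac14\sqrt\epsilon-O(\epsilon)\big)V_{\rm SP}.$$

*(b) For every $\epsilon\in(0,1)$, $\zeta\in(0,1-\epsilon]$, and $L$, the supremum of $V^\circ/V_{\rm SP}$ over instances with independent, identical channels and $\epsilon_n=\epsilon$ is at least $(1-\epsilon)^{-2}$.*

*Proof.* A potential function bounds $V_{\rm SP}$ over all sensing policies. See Appendix E. ∎

In [1], the failure of separation is explained as a trade of access on poor channels for information about good ones. Part (a) shows that no such asymmetry is needed. Its joint design uses the same operating point as the SP design on each channel. The two sensors differ only in that the joint one randomizes both detectors with a single coin.

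**Corollary 2.** *Take suprema over all instances with independent stationary channels and $\max_n\epsilon_n\le\epsilon$. Then*
$$\sup\frac{V^*}{V_{\rm SP}}=1+\Theta(\sqrt\epsilon)\quad\text{as }\epsilon\to0,$$
*and*
$$\sup\frac{V^\circ}{V_{\rm SP}}=1+\Theta\Big(\frac{\sqrt\epsilon}{(1-\epsilon)^2}\Big)\quad\text{uniformly on }0<\epsilon<1.$$

*Proof.* See Appendix E. ∎

### B. Correlated Channels

The model of [1] also allows the whole occupancy vector to be an arbitrary Markov chain. No analogue of Theorem 1 holds there.

**Proposition 2.** *Fix $\epsilon\in(0,1)$, $\zeta\in(0,1-\epsilon]$, and $L=2$. Over stationary Markov occupancy vectors and sensors with $\epsilon_n=\epsilon$, the infimum of $V_{\rm SP}/V^*$ is zero.*

*Proof.* A rare busy slot on one channel announces where the next opportunity will be, and independent false alarms hide it. See Appendix F. ∎

## VI. Conclusion

On independent stationary Markov channels, the separation principle survives multi-channel sensing up to a worst-case loss of order exactly $\sqrt\epsilon$. At the same order of loss, sensing errors can be left out of the design of the sensing strategy altogether. On correlated channels, joint design can be worth an unbounded factor.

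We have not determined the best constant in the square-root law, or the order of the worst-case ratio $V^*/V_{\rm SP}$ as $\epsilon\to1$. The proof of Theorem 3 uses the stationary start, and we leave arbitrary initial beliefs open.

## Appendix A: Proof of Theorem 2

The following fact is used here and in Appendix C. Let $H_t$ be the history of selections and outputs through slot $t$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be independent, where $\xi_n$ consists of the trajectory, sensor noise, and coins of channel $n$. Suppose that the selections in slot $t$ are a function of $H_{t-1}$. Suppose also that each output of channel $n$ is a function of $\xi_n$, the time, and that channel's record of past selection times and outputs. Then the $\xi_n$ are independent given $H_t$, and the conditional law of $\xi_n$ depends only on the record of channel $n$.*

*Proof.* For a feasible history $h$, the event $\{H_t=h\}$ is an intersection of $N$ events. The $n$th says that $\xi_n$ produces the listed outputs at the listed times. ∎

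By conditioning on its random seed, we may take $\pi$ to be deterministic. By discarding ACKs at random, we may assume $\epsilon_n=\epsilon$.

Fix a channel and drop its index. Before a slot, let $x$ be the idle probability computed as if the past outputs were perfect observations of the accelerated model. Let $y$ be the true idle probability given the past outputs. Initially $x=y=p$. We construct the output $O$ so that
$$\Pr\{O=1\mid H_{t-1}\}=x,\qquad y\ge(1-2\delta)x.\tag{3}$$
By Lemma 1 and induction on $t$, the first relation gives statement 1. The second gives statement 2, because a selected channel earns $qBy$ in expectation, against $Bx$ in $\tilde J(\pi)$.

Below, $y_o$ denotes the true idle probability just after output $o$.

*Regular Channels.* For a constant $z\in(0,1]$ we maintain
$$y=p+(1-z)(x-p).$$
By (1), this relation is preserved between observations. It is preserved at an observation if $y_1=1-z(1-p)$ and $y_0=zp$. These values satisfy $y_0\le y\le y_1$ and $xy_1+(1-x)y_0=y$.

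The idle probability after a missing ACK is $\varphi(y)=\epsilon y/(1-qy)$. Suppose that $\varphi(y)\le y_0$. With $x_1=x$ and $x_0=1-x$, set
$$\Pr\{O=o\mid K=0\}=\frac{x_o(1-y_o)}{1-y}.$$
These two numbers sum to one, and
$$\Pr\{O=o,K=0\}=\frac{x_o(1-y_o)}{1-\varphi(y)}\le x_o.$$
We can therefore choose the law of $O$ given $K=1$ so that $\Pr\{O=o\}=x_o$. A busy channel always gives $K=0$, so $\Pr\{S=0,O=o\}=x_o(1-y_o)$, as required.

It remains to choose $z$ so that $\varphi(y)\le y_0$.

- If $p\ge1/4$, take $z=\min\{1,\sqrt{\epsilon/(p(1-p))}\}$. When $z=1$, we have $\varphi(y)\le y=p=y_0$. Otherwise $\varphi(y)\le\epsilon/(1-y_1)=zp$. In both cases $z(1-p)\le\sqrt{3\epsilon}$.
- If $p<1/4$ and $\rho\le0$, take $z=4\epsilon$. Here $x\le\alpha\le2p$, so $y\le2p<1/2$. Hence $\varphi(y)\le\epsilon y/(1-y)\le4\epsilon p=y_0$.

In each case $y\ge xy_1\ge(1-2\delta)x$.

*Sparse Channels.* Put $z=2\delta\le2/5$. The rule is as follows.

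- If $qy\ge x$, output 1 only after an ACK, and then with probability $x/(qy)$.
- If $qy<x$, output 1 after every ACK, and with probability $(x-qy)/(1-qy)$ after a missing ACK.

Both branches give $\Pr\{O=1\}=x$. We show by induction that $y\ge(1-z)x$ and $y_1\ge1-z$. In the first branch $y_1=1$. In the second,
$$x(1-y_1)=f(y):=\frac{(1-y)(x-qy)}{1-qy},$$
so we need $f(y)\le zx$. The function $f$ is decreasing wherever $qy\le x$. We use two elementary inequalities for $a\in[0,1]$:
$$1-a^{1+\delta}\le(1+\delta)(1-a),\qquad 1-a^\delta\ge\delta(1-a).$$
If the previous output was $k$ slots ago, write $a=\rho^k$.

*Case 1: there is no previous output, or it was 0.* Either $x=y=p$, or $x=p(1-a^{1+\delta})$ and $y\ge p(1-a)$. Thus $y\ge(1-\delta)x$. In the second branch,
$$f(y)\le x-qy\le(\epsilon+\delta)x\le zx.$$

*Case 2: the previous output was 1.* Put
$$h=(1-p)(1-a),\qquad\Delta=(1-p)a(1-a^\delta),\qquad u=h+za.$$
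Then $x=a+p(1-a)-\Delta$, and
$$1-x=h+\Delta\le(1+\delta)h,\qquad\Delta\ge\delta ah,\qquad u\ge\max\{h,z\}.$$
The last bound uses $1-p\ge z$. By the induction hypothesis and (1),
$$y\ge\underline y:=1-u=a+p(1-a)-za\ge(1-z)x.$$
In the second branch,
$$
\begin{aligned}
f(y)\le f(\underline y)&=u-(1-x)+\frac{(1-x)\,\epsilon\underline y}{u+\epsilon\underline y}\\
&\le za-\Delta+(1+\delta)\epsilon\Big[p(1-a)+\frac{ah}{z}\Big].
\end{aligned}
$$
Since $\epsilon=\delta^2$ and $\delta\le1/5$, we have $(1+\delta)\epsilon\le z$ and $(1+\delta)\epsilon/z\le(1-z)\delta$. Hence
$$f(y)\le za-\Delta+zp(1-a)+(1-z)\Delta=zx.$$
This proves (3). ∎

## Appendix B: Runs of an Optimal Perfect-Sensing Policy

Fix a deterministic optimal perfect-sensing policy $\pi^\circ$ for the original model. In this appendix, sums over channels range over the sparse ones.

A *run* of channel $n$ is a maximal string of consecutive 1's in its sequence of observations. These observations need not be in consecutive slots.

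The first observation of a run has *depth* $s=0$. Each later one increases the depth by $\ln(1/x)$, where $x$ is the conditional probability of that observation. An observation in a run has *level* $k\in\{1,2,\dots\}$ if $s\in[k-1,k)$.

Let $R_n$ be the expected number of runs of channel $n$, and put
$$\mu_n=\frac{R_n\tau_n}{2T},\qquad w_n=\frac{\mu_n}{p_n}.$$
Since $\rho_n\ge1-1/\tau_n$,
$$\rho_n^{\tau_n-1}\ge1/e.\tag{4}$$

**Lemma 2.**

1. *The expected number of runs of channel $n$ with an observation of level $k$ is at most $e^{1-k}R_n$.*
2. *The level-$k$ observations of one run can be covered by three intervals of $\tau_n$ slots.*
3. *$w_n\le1$ and $\sum_nw_n/\tau_n\le L/2$.*

*Proof.* (1) From the start of a run, $e^s\cdot1\{\text{the run has not ended}\}$ is a nonnegative martingale with initial value 1. By the maximal inequality, it reaches $e^{k-1}$ with probability at most $e^{1-k}$.

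(2) This is trivial if $\tau_n=T$. Otherwise $\rho_n<\tau_n/(\tau_n+1)$, so $\rho_n^{\tau_n}\le1/2$. Take two observations of a run at times $t$ and $t'\ge t+\tau_n$. By the Chapman–Kolmogorov equations, the product of the probabilities $x$ over $(t,t']$ is at most
$$p_n+(1-p_n)\rho_n^{t'-t}\le5/8.$$
So the depth increases by more than $1/3$. One level therefore cannot contain four observations spaced at least $\tau_n$ apart, and a greedy cover uses at most three intervals.

(3) Different runs start in different idle periods. Hence
$$R_n\le p_n+T\alpha_n\le2p_nT/\tau_n,$$
which gives $w_n\le1$. A run can start only at a channel's first observation or after an observed 0, and then $x\le p_n$. So $R_n/p_n$ is at most the expected number of times channel $n$ is sensed. Summing gives $\sum_nR_n/p_n\le LT$, which is the second claim. ∎

Let $A_n(\sigma)$ be the expected number of observed 1's of channel $n$ with level greater than $\sigma$, and let $A_n=A_n(0)$. Parts 1 and 2 give, for integers $\sigma\ge0$,
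$$A_n(\sigma)\le5\tau_nR_ne^{-\sigma}.\tag{5}$$
Clearly $R_n\le A_n$ and $\sum_nB_nA_n\le V^\circ$. Define
$$\Psi=\max\Big\{\sum_nB_nv_n:\ 0\le v_n\le\mu_n,\ \sum_nv_n\le L\Big\}.$$

**Lemma 3.** *$V_{\rm SP}\ge q^2T\Psi/(20e)$ and $V^\circ\ge T\Psi/(20e)$.*

*Proof.* Let $(v_n)$ attain $\Psi$. In each slot, channel $n$ independently issues a request with probability
$$r_n=\frac{v_n}{5p_n\tau_n}\le\frac{w_n}{5\tau_n}.$$
Channels held from earlier slots are sensed first. Requests are then taken in order of index. A request is admitted if its channel is not held and fewer than $L$ channels have been assigned. An admitted channel is sensed. If it yields an ACK, it is held for the next $\tau_n-1$ slots.

A request by $n$ in slot $t$ can be refused only in two situations.

- Channel $n$ made a request in the preceding $\tau_n-1$ slots. This has probability at most $1/5$.
- At least $L$ other channels $m$ either request in slot $t$ or requested while idle in the preceding $\tau_m-1$ slots. The expected number of such channels is at most $\sum_mr_m(1+p_m\tau_m)\le3L/10$. So this has probability at most $3/10$.

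Both events are independent of the request itself and of the states and sensor noise of channel $n$.

For $0\le j<\tau_n$, sensing channel $n$ in slots $t$ and $t+j$ gives ACKs in both with probability at least $q^2p_n\rho_n^j\ge q^2p_n/e$, by (4). Also $\sum_t\min\{\tau_n,T-t+1\}\ge T\tau_n/2$. The throughput is therefore at least
$$\sum_nB_nr_n\cdot\frac12\cdot\frac{q^2p_n}{e}\cdot\frac{T\tau_n}{2}=\frac{q^2T\Psi}{20e}.$$
The same argument with $q=1$ gives the second bound. ∎

## Appendix C: Proof of Theorem 3

We construct a perfect-sensing policy for the accelerated model, whose states we denote by $\tilde S_n(t)$.

### 1) Simulating the original model

We run $\pi^\circ$ on simulated outputs. A selected regular channel is sensed, and its state is the output.

For a selected sparse channel, let $x$ be the belief of $\pi^\circ$. Each run of outputs starts *live* and may later become a *phantom*. There are three rules.

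1. *No run is in progress.* Sense the channel, and let $y=\Pr\{\tilde S_n(t)=1\mid H_{t-1}\}$. If the channel is idle, output 1 with probability $x/y$. In all other cases output 0.
2. *A live run is in progress, with its last output $\ell$ slots ago.* Sense the channel. It is idle with probability $y=p_n+(1-p_n)\rho_n^{(1+\delta)\ell}\le x$. If it is idle, output 1. If it is busy, output 1 with probability $(x-y)/(1-y)$, and 0 otherwise. An output 1 on a busy channel *converts* the run into a phantom.
3. *A phantom run is in progress.* Output 1 with probability $x$, without sensing the channel.

Rule 1 is well defined. At a first selection, $y=x=p_n$. If the last output was a 0 given $\ell$ slots earlier, then (1) gives
$$y\ge p_n(1-\rho_n^{(1+\delta)\ell})\ge p_n(1-\rho_n^\ell)=x.$$

Each rule outputs 1 with probability $x$. By Lemma 1, $H_T$ has the law of the history of $\pi^\circ$ in the original model. So Appendix B applies to the outputs, and the outputs equal to 1 have total expected bandwidth $V^\circ$.

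Call an output 1 a *phantom output* if it converts its run or follows the conversion. Every other output 1 earns its bandwidth.

In rule 2, Jensen's inequality gives $y\ge x^{1+\delta}$. Live and phantom runs continue with the same probability $x$. Each continuing output therefore multiplies the conditional probability of being live by $y/x\ge x^\delta$. For an output of depth $s$ and level $k$ in slot $t$, this yields
$$\Pr\{\text{it is a phantom output}\mid H_t\}\le1-e^{-\delta s}\le\delta s\le\delta k.\tag{6}$$
By Lemma 1, (6) remains true if we also condition on the trajectories of the other channels.

By (5), (6), and $R_n\le A_n$, the expected number of phantom outputs of channel $n$ is at most
$$\delta\sum_{\sigma\ge0}A_n(\sigma)\le\delta A_n\sum_{\sigma\ge0}\min\{1,5\tau_ne^{-\sigma}\}\le\delta A_n(5+\ln\tau_n).$$
This proves the theorem with the constant $5+\ln\tau_{\max}$.

For the absolute constant we need one more estimate. Let $M_{n,k}$ be the number of runs of channel $n$ that contain a phantom output of level $k$, and put $\theta_k=ke^{1-k}$. Then
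$$\mathbb EM_{n,k}\le\delta\theta_kR_n.\tag{7}$$
Indeed, a run is counted only if its first level-$k$ output is a phantom output, or a later level-$k$ output converts it. Condition on the history through the output in question. The first event has probability at most $\delta s$. Each conversion has probability at most $1-x^\delta\le\delta\ln(1/x)$. Along one run these bounds sum to at most $\delta k$, and Lemma 2(1) gives (7).

### 2) Substitute channels

Rule 3 leaves one of the $L$ sensing positions free, and we now use it. If $\Psi=0$, there are no runs and nothing is lost. Otherwise put $b=\Psi/L$.

The sparse channels with $B_n>b$ have total mass $\sum\mu_n<L$, since otherwise $\Psi>bL$. Hence
$$\sum_{B_n>b}B_n\mu_n\le\Psi.\tag{8}$$
These channels get no substitutes.

For each level $k$, divide the other sparse channels into classes $i=0,1,\dots$ according to
$$b\,2^{-(i+1)/k}<B_n\le b\,2^{-i/k}.$$
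Note that $\sum_i2^{-i/k}\le2k$.

Sort each class by increasing $\tau_n$ and cut it into consecutive groups $G_{k,i,0},G_{k,i,1},\dots$. Group $j$ is closed as soon as its mass $\sum\mu_n$ reaches $32\cdot2^jkL$. Since $\mu_n<1$, its mass is at most $33\cdot2^jkL$. Only the last group of a class can fall short of its target.

Each $n\in G_{k,i,j+1}$ receives a random *pool* $P_{n,k}\subseteq G_{k,i,j}$. The pool contains $m$ with probability $w_m/(2^jL)$, independently over all $m,n,k$ and independently of $\xi=(\xi_1,\dots,\xi_N)$. Every pool member satisfies
$$\tau_m\le\tau_n,\qquad B_m\ge2^{-1/k}B_n\ge(1-1/k)B_n.$$

In each slot, first assign the selected regular channels and the channels sensed under rules 1 and 2. Then take the channels $n$ that output 1 under rule 3, in increasing order of $n$. If the output has level $k$ and $P_{n,k}$ is defined, sense the first eligible member of this pool, if there is one. A member $m$ is *eligible* if both of the following hold:

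- it is not yet assigned in this slot;
- it has not been found busy on behalf of $(n,k)$ in the preceding $\tau_m-1$ slots.

At most $L$ channels are sensed. Observations of substitutes never affect the outputs. So the outputs and their phantom status are functions of $\xi$ alone.

### 3) Bounding the loss

The difference $V^\circ-\tilde V^\circ$ is at most the expected sum, over phantom outputs, of $B_n$ minus the reward of the substitute (zero if there is none). Every phantom output falls into at least one of five cases.

*(a) The output converts its run.* By (7), the loss is at most
$$\sum_{n,k}B_n\,\mathbb EM_{n,k}\le\delta V^\circ\sum_k\theta_k\le3\delta V^\circ.$$

*(b) No pool is defined.* Then $B_n>b$, or $n$ lies in some $G_{k,i,0}$. By Lemma 2(2) and (7), the expected number of level-$k$ phantom outputs of channel $n$ is at most $3\tau_n\delta\theta_kR_n=6\delta\theta_kT\mu_n$. Using (8), the loss is at most
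$$\sum_k6\delta\theta_kT\Big(\Psi+33kL\sum_ib\,2^{-i/k}\Big)\le6\delta T\Psi\sum_k\theta_k(1+66k^2).$$

*(c) The substitute is idle.* The loss is at most $B_n/k$ per phantom output of level $k$. By (6), the total is at most $\delta V^\circ$.

*(d) The substitute is busy.* Let $n\in G_{k,i,j+1}$. Its level-$k$ phantom outputs lie in $3M_{n,k}$ intervals of $\tau_n$ slots. In one such interval, a pool member $m$ is found busy on behalf of $(n,k)$ at most $\lceil\tau_n/\tau_m\rceil\le2\tau_n/\tau_m$ times.

The pool is independent of $M_{n,k}$. So the loss of this group is at most
$$b\sum_{n\in G_{k,i,j+1}}6\tau_n\delta\theta_kR_n\sum_{m\in G_{k,i,j}}\frac{w_m}{2^jL\,\tau_m}\ \le\ 792\,b\,\delta k\theta_kT\sum_{m\in G_{k,i,j}}\frac{w_m}{\tau_m}.$$
Here we used $\tau_nR_n=2T\mu_n$ and the bound $66\cdot2^jkL$ on the mass of $G_{k,i,j+1}$. For fixed $k$ the groups are disjoint. By Lemma 2(3), the total is at most
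$$396\,\delta T\Psi\sum_kk\theta_k.$$

*(e) No pool member is eligible.* Call $m$ *good* in slot $t$ if it is idle in all slots from $\max\{1,t-\tau_m+1\}$ to $t$. A good pool member that is not yet assigned is eligible. By (4), $m$ is good with probability at least $p_me^{-(1+\delta)}\ge p_m/8$. Put
$$W=\sum_{m\in G_{k,i,j}}w_m1\{m\text{ is good in slot }t\}.$$
This is a sum of independent variables in $[0,1]$. Its mean is at least $4\cdot2^jkL$ whenever $G_{k,i,j+1}$ exists. The Chernoff bound $\Pr\{W\le\mathbb EW/2\}\le e^{-\mathbb EW/8}$ gives
$$\Pr\{W<2\cdot2^jkL\}\le\exp(-2^{j-1}k).$$

First suppose $W\ge2\cdot2^jkL$. When the turn of $n\in G_{k,i,j+1}$ comes, at most $L$ channels are assigned. So the good unassigned channels of $G_{k,i,j}$ have total weight at least $2^jkL$. This set is determined by $\xi$ and the pools of channels with smaller index, so it is independent of $P_{n,k}$. The pool misses it with probability at most $e^{-k}\le1/k$. By (6), the resulting loss is at most $\delta V^\circ$ in total.

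Now suppose $W<2\cdot2^jkL$. This event depends only on trajectories of channels other than $n$, so (6) still applies. There are at most $L$ outputs per slot. The loss is therefore at most
$$\sum_{k,i,j}\delta k\cdot b\,2^{-i/k}\cdot LT\exp(-2^{j-1}k)\le2\delta T\Psi\sum_{k,j}k^2\exp(-2^{j-1}k).$$

*Total.* The coefficients of $\delta T\Psi$ in (b), (d), and (e) are less than $6500$, $2150$, and $40$, respectively. By Lemma 3,
$$V^\circ-\tilde V^\circ\le5\delta V^\circ+8690\,\delta T\Psi\le(5+8690\cdot20e)\,\delta V^\circ\le4.8\times10^5\,\delta V^\circ.\qquad∎$$

## Appendix D: Proof of Theorem 1

For $\epsilon\le1/25$, apply Theorem 2 to an optimal policy for the accelerated model, and then apply Theorem 3:
$$V_{\rm SP}\ge(1-3\sqrt\epsilon)\tilde V^\circ\ge\big(1-(C_0+3)\sqrt\epsilon\big)V^\circ.$$
For $\epsilon>1/25$ the right side is negative, so the first bound holds for all $\epsilon$.

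For the second bound, split the throughput of $\pi^\circ$ between regular and sparse channels.

On a regular channel the belief never exceeds $4p_n$, because either $p_n\ge1/4$ or the belief is at most $\alpha_n\le2p_n$. The regular channels thus contribute at most $4T\max_{|\mathcal A|\le L}\sum_{n\in\mathcal A}B_np_n$. Since the SP design may sense a fixed set, this is at most $4V_{\rm SP}/q$.

For the sparse channels, (5) gives $A_n\le10T\mu_n$, and also $\sum_nA_n\le LT$. So $v_n=A_n/(10T)$ is feasible in the definition of $\Psi$. By Lemma 3, these channels contribute at most $10T\Psi\le200eV_{\rm SP}/q^2$.

Adding the two parts gives $V^\circ\le550V_{\rm SP}/q^2$. ∎

## Appendix E: Proof of Theorem 4 and Corollary 2

Take identical channels with $B_n=1$ and $\rho=1-d\in(0,1)$.

Each measurement is a bit $Y$. It equals 1 surely if the channel is idle, and with probability $\zeta/q$ if the channel is busy. The NP detector with miss probability $\zeta$ reports "idle" when $Y=1$ and a coin of bias $q$ shows 1. Its false alarm probability is $\epsilon$.

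**Lemma 4.** *If $q\beta\le\rho$, then for all $N$, $L$, $T$,*
$$V_{\rm SP}\le q\lambda LT,\qquad\lambda=\frac{p(d+q\beta)}{d+qp}.$$

*Proof.* The number $\lambda$ is a weighted average of $p$ and $\beta$. Put $D=(\beta-\lambda)/d>0$, so that $\lambda=p+qpD$. Define
$$U(y)=\frac{D\,(y-p)^+}{\rho(1-p)}.$$
Since $\beta-p=\rho(1-p)$, we have $U(\beta)=D$.

Under the SP design, the channels remain independent given the ACK history, and each belief $y$ is at most $\beta$. If a channel is not sensed, $U$ is multiplied by $\rho$. If it is sensed, then $y-\lambda$ plus the expected next value of $U$ equals
$$F(y)=y-\lambda+qyD+\frac{D}{1-p}\big(\epsilon y-p(1-qy)\big)^+.$$
This function is convex and increasing, and $F(p)=0$. At $y=\beta$ the bracket equals $(1-p)(\rho-q\beta)\ge0$, so
$$F(\beta)=dD+q\beta D+(\rho-q\beta)D=D.$$
Hence $F\le U$ on $[0,\beta]$.

The potential $\sum_nU(y_n)$ starts at zero and is nonnegative. Summing over slots gives $\mathbb E\sum_t\sum_{n\in\mathcal A(t)}(y_n-\lambda)\le0$. Each sensed channel earns $qy_n$ in expectation, and the lemma follows. ∎

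Now let $N=LT$. Under perfect sensing, keep each idle channel and replace each busy one by a channel never sensed before. Each of the $L$ positions then sees a two-state chain. As $T\to\infty$, its idle fraction tends to
$$\lambda^\circ=\frac{p}{1-\beta+p}.$$

*Proof of Part (b).* Take $p=d^2$ and let $d\to0$. The condition $q\beta\le\rho$ eventually holds. Since $\lambda\sim qp/d$ and $\lambda^\circ\sim p/d$, we get $\lambda^\circ/(q\lambda)\to q^{-2}$. ∎

*Proof of Part (a).* Take $d=\sqrt\epsilon$, $p=d\rho$, $L=2$, $T=\lceil d^{-3}\rceil$, and $N=2T$. Then $\beta=\rho(1+\epsilon)$, so $q\beta\le\rho$. Direct substitution gives
$$\lambda=\tfrac12-\tfrac d4+O(d^2),\qquad\lambda^\circ=\frac{\rho}{1+\rho^2}=\tfrac12-O(d^2).$$
By Lemma 4,
$$V_{\rm SP}/T\le1-d/2+O(d^2).\tag{9}$$

The joint design draws one fresh coin $Z_t$ of bias $q$ in each slot and uses it for both detectors. Constraint (2) holds with equality, and $K_n(t)=S_n(t)Z_t$. The sensing rule after slot $t$ is as follows.

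- Keep each acknowledged channel.
- If neither channel was acknowledged in slot $t$, but both were in slot $t-1$, keep both.
- Replace every other channel by one never sensed before.

Let $X_t$ be the number of idle channels sensed in slot $t$. Let $\bar X$ and $f$ be the time averages of $\mathbb EX_t$ and $\Pr\{X_t=1\}$. The throughput is $q\bar XT$.

We first bound $f$. From $X_t=1$, the process leaves 1 with probability at least
$$q\,[(1-\beta)(1-p)+\beta p]=2d-O(d^2).$$
From $X_t=0$, it enters 1 with probability at most $2p\le2d$. From $X_t=2$, it enters 1 with probability at most $2(1-\beta)+\epsilon\le2d+d^2$. The numbers of entries and exits differ by at most one. Hence $f\le\frac12+O(d)$.

Next let $I_t$ count the idle channels dropped after slot $t$, and let $I_t'$ count the busy channels kept. Then
$$\mathbb EX_{t+1}=2p+(\beta-p)\,\mathbb EX_t-(\beta-p)\,\mathbb EI_t-(p-\alpha)\,\mathbb EI_t'.\tag{10}$$

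A busy channel is kept only if both channels were idle in slot $t-1$, and then either $Z_t=0$ or both turned busy. So $\mathbb EI_t'=O(d^2)$.

An idle channel is dropped only if $Z_t=0$. When $X_t=2$, a drop also requires $t=1$, $Z_{t-1}=0$, or $X_{t-1}<2$. The probability that $X_t=2$ and one of these conditions holds is at most $\epsilon+p$. Therefore
$$\mathbb EI_t\le\epsilon\Pr\{X_t=1\}+O(d^3).$$

Averaging (10) over time gives
$$(1-\beta+p)\bar X\ge2p-\epsilon f-O(d^3).$$
Since $1-\beta+p=2d+O(d^2)$,
$$V^*/T\ge q\bar X\ge2\lambda^\circ-d/4-O(d^2)=1-d/4-O(d^2).$$
Comparison with (9) proves part (a). ∎

*Proof of Corollary 2.* If $C\sqrt\epsilon\le1/2$, Theorem 1 gives $V^\circ/V_{\rm SP}\le1+2C\sqrt\epsilon$. Otherwise it gives $V^\circ/V_{\rm SP}\le550/q^2\le1100\,C\sqrt\epsilon/q^2$. Together with $V^*\le V^\circ$, this proves both upper bounds.

For $\epsilon$ below some $\epsilon_0\in(0,1)$, Theorem 4(a) makes both suprema at least $1+\sqrt\epsilon/5$. For $\epsilon\ge\epsilon_0$, Theorem 4(b) gives
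$$\sup V^\circ/V_{\rm SP}-1\ge q^{-2}-1\ge\sqrt{\epsilon_0}\,\sqrt\epsilon/q^2.\qquad∎$$

## Appendix F: Proof of Proposition 2

Use the sensor of Appendix E. Time runs in cycles with phases $1,\dots,M+1$, and the initial phase is uniform. Each cycle independently draws a pair $(X,\kappa)$ uniformly from $\{1,\dots,M\}\times\{1,\dots,M^2\}$. There are four kinds of channels.

- A *beacon* is busy exactly in phase $X$.
- A *pilot* is busy exactly in phase $M+1$.
- There are $M$ *targets*. Target $X$ is idle in phase $M+1$, and the targets are busy otherwise.
- There is one *label* for each value of the triple (phase, $X$, $\kappa$). It is idle exactly when that value is current.

The labels make the occupancy vector a stationary Markov chain. Each target has bandwidth 1. We let the other bandwidths tend to zero and $T$ tend to infinity, so only the target reward per cycle matters.

The joint design senses the beacon and the pilot with a common coin. After a finite expected time, the pilot has been acknowledged in $M$ different phases, and this reveals the phase. In each later cycle, with probability $q$, some slot shows an ACK on the pilot and none on the beacon. This identifies $X$. The design then senses target $X$ in the last phase, and it earns $q^2$ per cycle on average.

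Now consider the SP design, and give it the phase for free. It senses at most $2M$ labels in the first $M$ phases of a cycle. Until it hits an idle label, it behaves as it would if all labels were busy, and that behaviour is independent of $\kappa$. So it hits an idle label with probability at most $2M/M^2=2/M$.

If all labels are busy, only the beacon carries information about $X$. Even given the beacon's ACKs in all $M$ phases, $X$ is uniform over the unacknowledged phases. Their number is distributed as $1+\mathrm{Bin}(M-1,\epsilon)$. Two sensed targets therefore include target $X$ with probability at most
$$\mathbb E\frac{2}{1+\mathrm{Bin}(M-1,\epsilon)}\le\frac2{\epsilon M}.$$

In the limit, $V_{\rm SP}/V^*\le(2/M+2/(\epsilon M))/q^2$. This tends to zero as $M\to\infty$. ∎
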